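\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,indentfirst,hyperref}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Optimal Bulk Law and Tracy--Widom Fluctuations\\ for Dense Barab\'asi--Albert Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Consider the Barab\'asi--Albert multigraph on $n$ vertices that starts from a clique and gives each new vertex $m=cn$ edges, where $c\in(0,1/2)$ is fixed. Miller and Rysmakhanov found the weak limit of its centered and scaled adjacency spectrum. We show that the convergence holds at rate $n^{-1+\varepsilon}$ in Kolmogorov distance, which is optimal up to the factor $n^\varepsilon$. We also show that the second largest and the smallest adjacency eigenvalues have Tracy--Widom limits, with explicit centering and scaling. The leading eigenvalue is therefore the only one that escapes past the outer edges of the bulk. Eigenvectors with eigenvalue $O(\sqrt n)$ are completely delocalized. The proof interpolates between the multigraph and a Poisson matrix. It uses a cancellation between the correlations created by preferential attachment and those created by the fixed out-degrees.

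\tableofcontents

\section{Introduction}
\subsection{Background and related work}

The Barab\'asi--Albert (B--A) model \cite{BA} grows a network by linking each new vertex to older ones, chosen in proportion to their degrees. When the number of links per vertex is fixed, the largest adjacency eigenvalues are governed by the largest degrees \cite{FFF} and the leading eigenvectors are localized \cite{MV}.

The closest work to ours is that of Miller and Rysmakhanov \cite{MR}, who let the number of links be proportional to the final size $n$. Their main theorem states that the empirical spectral distribution converges weakly in probability to a measure $\mu_c$ given by a quadratic vector equation (QVE). They also locate the leading eigenvalue, which has order $n$. Weak convergence leaves $o(n)$ eigenvalues unaccounted for, and in particular does not locate the second eigenvalue. Their proof couples the graph to a matrix of independent Poisson variables, at a cost of $O(n^{-1/4})$ in the Stieltjes transform at a fixed point.

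Much finer results are available for matrices with independent entries \cite{EYY,AEK2}, for Erd\H{o}s--R\'enyi graphs \cite{EKYY} and for dense regular graphs \cite{He}. They are also available for matrices whose correlations decay with distance \cite{EKS}. In the B--A graph, however, correlations run along entire rows. The edges leaving a vertex are negatively correlated, because their number is fixed, and the edges entering it reinforce each other. We determine the eigenvalue counting function of this graph up to $n^\varepsilon$ eigenvalues, and we find the fluctuations at both ends of the bulk.

We borrow several methods. The urn representation is that of Berger, Borgs, Chayes and Saberi \cite{BBCS}. We study the Poisson matrix of \cite{MR} by the method of characteristics \cite{HL,vSW}, with a vector spectral parameter as in \cite{ER}. We compare ensembles by the self-consistent scheme of Knowles and Yin \cite{KY} and, at the edge, by Green function comparison \cite{EYY}. The Tracy--Widom law enters through the theorem for sample covariance matrices \cite{LS,KY}. The new ingredients are an interpolation suited to preferential attachment and the cancellation \eqref{eq:cancel}, which makes the comparison close.

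\subsection{Model and notation}

We use the model of \cite{MR}. Fix a rational $c\in(0,1/2)$, and let $n\to\infty$ through values for which $m=cn$ is an integer.

\medskip\noindent\textbf{The graph:} The vertices in $A=\{1,\dots,m+1\}$ form a simple clique. The vertices $k\in B=\{m+2,\dots,n\}$ arrive in order. Each sends $m$ edges, which we call \emph{row $k$}, independently to earlier vertices, with probabilities proportional to the degrees at time $k-1$. The total degree at time $k\ge m+1$ is $D_k=2mk-m(m+1)$. We put $D_k=km$ for $k\le m$.

\medskip\noindent\textbf{Matrices:} Let $M$ be the adjacency matrix, with multiplicities, and set
\[
\bar M=\E M,\qquad Y=(M-\bar M)/\sqrt m,\qquad V_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt m .
\]
Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $N(X,E)=\#\{i:\lambda_i(X)>E\}$. For real vectors we write $G_{xy}=x^\top Gy$.

\medskip\noindent\textbf{The profile:} Let $\phi=1$ on $[0,c]$ and $\phi(x)=\sqrt{c/(2x-c)}$ on $(c,1]$. Put $v_i=1$ for $i\in A$ and $v_i=\phi(i/n)$ for $i\in B$. We abbreviate $\av f=c^{-1}\int_c^1f(x)\,dx$.

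\medskip\noindent\textbf{Estimates:} An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. We write $X\prec X'$, or $X=O_\prec(X')$, if for each $\varepsilon>0$ we have $|X|\le n^\varepsilon X'$ w.o.p., uniformly in all parameters that are not fixed. The symbols $\lesssim$ and $\asymp$ hide constants. Our resolvents and their derivatives are bounded by powers of $n$. So $\prec$ bounds pass to expectations and, by a net argument, hold simultaneously in the spectral parameter.

\subsection{Main results}

For real $h$ and $\Im z>0$, let $g=g(\,\cdot\,;z)$ be the solution with $\Im g>0$ of
\begin{equation}\label{eq:qve}
-\frac1{g(x)}=\begin{cases}z+h+L,&x\le c,\\ z+h\phi(x)^2+\phi(x)K,&x>c,\end{cases}
\qquad L=\av{\phi g},\qquad K=L+g_A,
\end{equation}
where $g_A$ is the value of $g$ on $[0,c]$. By \cite[Theorem 2.1]{AEK1} there is exactly one bounded solution, and each $g(x;\cdot)$ is the Stieltjes transform of a probability measure. For $|h|\le1$ these measures are supported in a fixed compact interval. Let $\mu_{c,h}$ have Stieltjes transform $s_h=\int_0^1g\,dx$. Then $\mu_{c,0}$ is the measure $\mu_c$ of \cite{MR}, whose $K$ and $L$ are $\sqrt c$ times ours. The parameter $h$ accounts for the zero diagonal of $M$.

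\begin{theorem}[Optimal bulk law]\label{thm:bulk}
Fix a rational $c\in(0,1/2)$ and $\varepsilon,C>0$. With overwhelming probability,
\[
\sup_{E\in\R}\big|N(Y,E)-n\mu_c((E,\infty))\big|\le n^\varepsilon ,
\]
and the same bound holds for $M/\sqrt m$ with $\mu_{c,1/\sqrt m}$ in place of $\mu_c$. Moreover, with overwhelming probability every unit eigenvector $u$ of $M$ with eigenvalue in $[-C\sqrt m,C\sqrt m]$ satisfies $\|u\|_\infty\le n^{-1/2+\varepsilon}$.
\end{theorem}

The measure $\mu_c$ has no atoms (Lemma \ref{lem:qve}), so the supremum is always at least $1/2$. Integration by parts turns the theorem into the local law $|n^{-1}\Tr(Y-z)^{-1}-s_0(z)|\le\pi n^\varepsilon/(n\Im z)$, valid on the whole upper half-plane.

To describe the edges, for $0<t<1$ let $E(t)$ be the unique positive solution of
\begin{equation}\label{eq:Et}
E=\frac1t+\av{\frac{\phi}{E(1-\phi)+\phi(t^{-1}-t)}} .
\end{equation}
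By Lemma \ref{lem:edge}, $E(t)$ has a unique minimizer $\xi$. Define
\[
E_c=E(\xi),\qquad y=\frac1{E_c(1-\phi)+\phi(\xi^{-1}-\xi)},\qquad b=\av{\phi^2y^2},
\]
\[
a_c=\frac{1-b+\av{\phi^3y^2}}{1-b+\av{\phi y^2}},\qquad
\gamma_c=\frac{\big(b^3\xi^3+\av{\phi^3y^3}\big)^{1/3}}{1-b+\av{\phi y^2}} .
\]

\begin{theorem}[Second largest and smallest eigenvalues]\label{thm:edge}
Fix a rational $c\in(0,1/2)$. The extreme points of the support of $\mu_c$ are $\pm E_c$. Each of
\[
\frac{m^{1/6}}{\gamma_c}\big(\lambda_2(M)-E_c\sqrt m+a_c\big),\qquad
\frac{m^{1/6}}{\gamma_c}\big(-\lambda_n(M)-E_c\sqrt m-a_c\big)
\]
converges in distribution to the GOE Tracy--Widom law $\mathrm{TW}_1$.
\end{theorem}

\section{The expected adjacency matrix and the urn}

\subsection{The mean}
By \cite[Theorem 3.1]{MR},
\begin{equation}\label{eq:mean}
\bar M=vv^\top-\diag(v_i^2)+R_0,\qquad \max_{i,j}|(R_0)_{ij}|\lesssim 1/n .
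\end{equation}
By symmetry, for $k\in B$ the entry $\bar M_{kj}$ is the same for all $j\in A$.

\subsection{The urn}
Place $m$ \emph{root balls} of color $i$ in an urn, at the start if $i\in A$ and just after row $i$ if $i\in B$. Each edge of row $k$ in turn chooses a \emph{parent} ball, ends at the vertex given by the parent's color, and is added to the urn as a ball of that color. The $D_{k-1}$ balls present before the row are \emph{old} for that row.

For $\theta\in[1,2]$ let the choices be independent, with the following law. The $l$-th edge of row $k$ chooses each of the $l-1$ earlier edges of its own row with probability $(2-\theta)/(D_{k-1}+l-1)$. Otherwise it chooses a uniform old ball. Call the resulting adjacency matrix $M_\theta$. Then $M_2$ has the law of $M$, while $M_1$ comes from an ordinary P\'olya urn. A \emph{family} is a root ball together with all its descendants.

\begin{lemma}\label{lem:family}
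For $\theta\in[1,2]$, all families have size $O_\prec(1)$ and all degrees are $O_\prec(n)$.
\end{lemma}
\begin{proof}
An edge joins a family of current size $\sigma$ with conditional probability at most $\sigma/m^2$. So each edge multiplies $\E[\sigma(\sigma+1)\cdots(\sigma+q-1)]$ by at most $1+q/m^2$. There are fewer than $mn$ edges, hence $\E\sigma^q\le q!\,e^{q/c}$. Each degree is the total size of $m$ families.
\end{proof}

Let $\psi_1=1$, and let $\psi_i\sim\mathrm{Beta}(m,D_i-m)$, $i\ge2$, be independent. Their means are $\bar\psi_i=m/D_i\le1/i$. For $k\in B$ and $j<k$ put $p_{kj}(\psi)=\psi_j\prod_{j<i<k}(1-\psi_i)$.

\begin{lemma}[P\'olya representation; cf.\ \cite{BBCS}]\label{lem:polya}
The matrix $M_1$ can be generated by sampling $\psi$ and then choosing all endpoints independently, an edge of row $k$ ending at $j$ with probability $p_{kj}(\psi)$. Moreover $mp_{kj}(\bar\psi)=\bar M_{kj}$. For $\theta\in[0,1]$ and $\psi^\theta=\bar\psi+\theta(\psi-\bar\psi)$,
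\begin{equation}\label{eq:pconc}
\psi^\theta_i/\bar\psi_i=1+O_\prec(n^{-1/2}),\qquad mp_{kj}(\psi^\theta)=v_kv_j+O_\prec(n^{-1/2}).
\end{equation}
\end{lemma}
\begin{proof}
Draw a color in row $k$ by deciding, for $i=k-1,k-2,\dots$, whether it equals $i$ or is smaller. The decisions at level $i$ form a two-color P\'olya urn started from $(m,D_i-m)$. The probability of a history is the product of its probabilities in these urns. De Finetti's representation of each urn gives the first claim.

Both $p_{kj}(\bar\psi)$ and $\bar M_{kj}/m$ equal $m/D_{k-1}$ in the first row that can reach $j$. Both are multiplied by $1-m/D_k$ when $k$ increases by one, so they agree. The first estimate in \eqref{eq:pconc} follows by writing $\psi_i$ in terms of Gamma variables of shape at least $m$. The second follows from the first, from $\sum_i\bar\psi_i\lesssim\log n$ and from \eqref{eq:mean}.
\end{proof}

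\section{The independent Poisson matrix}

From now on $|h|\le m^{-1/2}$ and $n$ is large. Fix $\tau\in(0,1/10]$ and any $C_0$ such that all $\mu_{c,h}$ are supported in $[-C_0+2,C_0-2]$. Put
\[
\mathcal D=\{z=E+\ii\eta:\ |E|\le C_0,\ n^{-1+\tau}\le\eta\le1\},\qquad \Psi=(n\eta)^{-1/2}.
\]

\subsection{Bounds on the QVE}

\begin{lemma}\label{lem:qve}
Let $z=E+\ii\eta$ with $|E|\le C_0$ and $0<\eta\le1$. Then $|g|\asymp1$, the function $g$ is uniformly Lipschitz on $(c,1]$, and $\Im g(x)\asymp\Im K\asymp\Im L\gtrsim\eta$. The number $\omega=g(c+)+\av{\phi^2g}$ satisfies $|\omega|\gtrsim1$. In particular, $\mu_{c,h}$ has a uniformly bounded density.
\end{lemma}
\begin{proof}
Put $b'=\av{\phi^2|g|^2}$. The imaginary parts of \eqref{eq:qve} read
\[
\Im g_A=|g_A|^2(\eta+\Im L),\qquad \Im g=|g|^2(\eta+\phi\Im K)\quad\text{on }(c,1].
\]
Thus $\Im K\ge(1+|g_A|^2)\Im L\ge(1+|g_A|^2)b'\Im K$, and so $b'(1+|g_A|^2)\le1$. By Cauchy--Schwarz, $L$ is bounded. Hence $|\phi g|^{-1}\le|g_A|+C$ on $(c,1]$, which gives
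\[
\av1|g_A|^2\le(|g_A|+C)^2 .
\]
Since $c<1/2$ we have $\av1>1$, so $g_A$ and $K$ are bounded. Now $1/g$ is bounded and uniformly Lipschitz on $(c,1]$. As $b'\le1$, it must stay away from zero. The claims on imaginary parts follow from the two identities above.

Because $h\to0$, the points $z+\phi(x)K$, $x\ge c$, form a segment at distance $\gtrsim1$ from the origin. By convexity there is a unimodular $\alpha$ with $\Re(\alpha/g)\gtrsim1$ on $(c,1]$. Then $\Re(\bar\alpha g)\gtrsim1$ there, and so $\Re(\bar\alpha\omega)\gtrsim1$.
\end{proof}

\subsection{Local law}

For $i\in B$ and $j<i$, let $P_{ij}(t)$ be independent Poisson processes with rates $\bar M_{ij}$. Summing over these pairs, define
\[
H_t=\sum(P_{ij}(t)-t\bar M_{ij})V_{ij},\qquad H=H_1-h\diag(v_i^2).
\]
Put $(g_i,k_i)=(g_A,L)$ for $i\in A$ and $(g_i,k_i)=(g(i/n),K)$ for $i\in B$. The next result is close to the local law of \cite{AEK2}. We give a proof because we need the diagonal shift, as well as the optimal averaged error at every energy, including possible cusps of the density.

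\begin{prop}\label{prop:local}
For $z\in\mathcal D$ and deterministic real unit vectors $x,x'$, the resolvent $G=(H-z)^{-1}$ satisfies
\[
G_{xx'}-x^\top\diag(g_i)x'\prec\Psi,\qquad n^{-1}\Tr G-s_h(z)\prec(n\eta)^{-1}.
\]
\end{prop}
\begin{proof}
Fix a small $\varepsilon>0$, put $\rho=\Im s_h(z)\asymp\Im k_i$, and assume first that $n\eta\rho\ge n^{6\varepsilon}$. For $t\in[0,1]$ let
\[
Z_t=\diag\big(z+hv_i^2+(1-t)v_ik_i\big),\quad G=G_t=(H_t-Z_t)^{-1},\quad \eta_t=\eta+(1-t)\rho,\quad r=r_t=\rho/\eta_t .
\]
Then $G_0=\diag(g_i)$, and $G_1$ is the resolvent of $H$. Also $\Im Z_t\asymp\eta_t$, $r\gtrsim1$, and $\int_0^tr_s\eta_s^{-a}ds\lesssim\eta_t^{-a}$ for $a>0$.

Let $\Omega_i=m^{-1}\diag(v_j\mathbf 1\{i\in B\text{ or }j\in B\})_j$ and $\beta_i=\Tr\Omega_iG-k_i$. At time $0$ we have $\beta_i=O(1/n)$, by Lemma \ref{lem:qve}. Stop the process as soon as
\begin{equation}\label{eq:stop}
|\beta_i|\ge n^{2\varepsilon}/(n\eta_t)\quad\text{or}\quad|(G_t-G_0)_{uu'}|\ge n^{2\varepsilon}(r/n)^{1/2}
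\end{equation}
for some $i$ or some $u,u'\in\{x,x',e_1,\dots,e_n\}$. Until then $|G_{uu'}|\lesssim1$ and $\Im G_{uu}\lesssim\rho$. The Ward identity $\Im G=G^*(\Im Z_t)G$ then gives, for diagonal $\Omega$ with $\|\Omega\|\lesssim1/n$,
\begin{equation}\label{eq:wardflow}
|Gu|^2\lesssim r,\qquad\|G\|_F^2\lesssim nr,\qquad|(G\Omega G)_{ij}|\lesssim \frac rn,\qquad\|G\Omega G\|_F\lesssim\frac{(nr)^{1/2}}{n\eta_t}.
\end{equation}

\emph{The evolution.} A jump of $P_{ij}$ changes $G$ by $\sum_{l\ge1}(-GV_{ij})^lG$, a geometrically convergent series. In the drift, the term $l=1$ cancels against the compensator of $H_t$. By \eqref{eq:mean}, the term $l=2$ equals
\[
G\big[\diag\big(v_i(k_i+\beta_i)+O(1/n)\big)+G^\circ\big]G,\qquad |G^\circ_{ij}|\lesssim|G_{ij}|/n .
\]
The motion of $Z_t$ contributes $-G\diag(v_ik_i)G$. Therefore
\begin{equation}\label{eq:flow}
dG=G\diag(v_i\beta_i)G\,dt+\mathcal E\,dt+d\mathcal M,
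\end{equation}
where $\mathcal M$ is a martingale and $\mathcal E$ collects the $O(1/n)$ term, the term with $G^\circ$, and the terms $l\ge3$. By \eqref{eq:wardflow},
\[
|\mathcal E_{uu'}|\lesssim \frac rn+\frac{r\|G\|_F}n+n^{-3/2}\sum_{i,j}(|G_{ui}|+|G_{uj}|)(|G_{iu'}|+|G_{ju'}|)\lesssim n^{-1/2}r^{3/2}.
\]
In $\Tr\Omega\mathcal E$, each product with $l=3$ has an off-diagonal factor, since $i$ and $j$ each occur three times. The terms $l\ge4$ contribute $O(r/n)$. Hence
\[
|\Tr\Omega\mathcal E|\lesssim\frac rn+\frac{\|G\|_F\|G\Omega G\|_F}n+n^{-3/2}\sum_{i,j}\Big(|(G\Omega G)_{ij}|+\frac rn|G_{ij}|\Big)\lesssim\frac r{n\eta_t}.
\]
In the same way, $\mathcal M_{uu'}$ has jumps $O(n^{-1/2})$, and its predictable variation grows at rate $O(r^2/n)$. For $\Tr\Omega\mathcal M$ these quantities are $O(1/(n\eta_t))$ and $O(r/(n\eta_t)^2)$. Apply Freedman's inequality on dyadic ranges of $\eta_t$. W.o.p., up to and including the stopping time, the last two terms of \eqref{eq:flow} contribute at most $n^\varepsilon(r/n)^{1/2}$ to $G_{uu'}$. They contribute at most $n^\varepsilon/(n\eta_t)$ to $\Tr\Omega G$, for $\Omega=\Omega_i$ and $\Omega=I/n$.

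\emph{Closing the estimate.} Put $w_t=\max_i|\beta_i|/\Im k_i$ and $\sigma_t=1-t+\eta/\Im K\asymp\eta_t/\rho$. Before stopping, $w_t\lesssim n^{-4\varepsilon}$. Since $\Im(Z_t)_{ll}\ge\sigma_tv_l\Im k_l$, the Ward identity gives
\[
|\Tr\Omega_iG\diag(v_l\beta_l)G|\le\frac{w_t}{\sigma_t}\Im\Tr\Omega_iG\le\frac{w_t(1+w_t)}{\sigma_t}\Im k_i .
\]
Consequently
\[
w_t\le\frac{Cn^\varepsilon}{n\rho^2\sigma_t}+(1+Cn^{-4\varepsilon})\int_0^t\frac{w_s}{\sigma_s}\,ds .
\]
The Gronwall factor from $s$ to $t$ is $(\sigma_s/\sigma_t)^{1+Cn^{-4\varepsilon}}\lesssim\sigma_s/\sigma_t$. So $|\beta_i|\lesssim n^\varepsilon\log n/(n\eta_t)$. The first term of \eqref{eq:flow} then contributes $O(n^\varepsilon\log n/(n\eta_t))$ to both $G_{uu'}$ and $n^{-1}\Tr G$. Thus w.o.p.\ \eqref{eq:stop} never occurs, and the claimed bounds hold with a factor $n^{2\varepsilon}$.

\emph{Smaller $\eta$.} The function $\eta\mapsto\eta\Im s_h(E+\ii\eta)$ is nondecreasing. If $n\eta\rho<n^{6\varepsilon}$, choose $\eta_*\in(\eta,1)$ at which equality holds. At $\eta_*$ we have shown that $\Im G_{uu}\lesssim\Im s_h$ w.o.p. Since $\eta\Im G_{uu}$ is also nondecreasing, $|\partial_\eta G_{uu'}|\lesssim n^{6\varepsilon}/(n\eta^2)$ below $\eta_*$. The same bound holds for $g$. Integrating from $\eta_*$ finishes the proof.
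\end{proof}

\subsection{Adding the mean}

Let $\zeta$ have independent standard Gaussian coordinates on $A$ and vanish on $B$, independently of everything else. Define
\[
X_0=H+\frac{vv^\top}{\sqrt m}+\frac{\zeta\mathbf 1_A^\top+\mathbf 1_A\zeta^\top}m=H+UJU^\top,
\]
where $U=m^{-1/2}[v,\mathbf 1_A,\zeta]$ and $J=(\sqrt m)\oplus\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The clique vertices send no random edges, and the term with $\zeta$ will take the place of those edges in \eqref{eq:cancel}. As usual for perturbations of finite rank \cite{BGN}, we consider $Q(z)=J^{-1}+U^\top(H-z)^{-1}U$.

\begin{lemma}\label{lem:X0}
For $z\in\mathcal D$,
\begin{equation}\label{eq:Q}
Q(z)=\begin{pmatrix}g_A+\av{\phi^2g}&g_A&0\\ g_A&g_A&1\\0&1&g_A\end{pmatrix}+O_\prec(\Psi).
\end{equation}
The lower right $2\times2$ block of the displayed matrix has determinant $g_A^2-1$ and Schur complement $\omega$. Moreover $x^\top(X_0-z)^{-1}x'\prec1$ for deterministic real unit vectors $x,x'$.
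\end{lemma}
\begin{proof}
Apply Proposition \ref{prop:local} conditionally on $\zeta$, and then use Gaussian concentration. This gives \eqref{eq:Q}. By \eqref{eq:qve}, $1/g_A-g_A=1/g(c+)$. So $g_A^2-1=-g_A/g(c+)$, and the Schur complement is $\av{\phi^2g}+g_A/(1-g_A^2)=\omega$. Lemma \ref{lem:qve} shows that $\|Q^{-1}\|\lesssim1$ w.o.p. Now use $(X_0-z)^{-1}=G-GUQ^{-1}U^\top G$ with $G=(H-z)^{-1}$.
\end{proof}

\section{Bulk law}

\subsection{Poissonization by interpolation}

We extend $M_\theta$ to $\theta\in[0,1]$. Sample $\psi$ and write $p_{kj}=p_{kj}(\psi^\theta)$. Row $k$ has $m$ \emph{slots}, each of which produces an edge with probability $\theta$. It also has a $\mathrm{Poisson}((1-\theta)m)$ number of further edges. Endpoints have law $(p_{kj})_j$, and all these choices are independent given $\psi$. By Lemma \ref{lem:polya}, the two definitions of $M_1$ agree in law.

Take $(h,R)=(0,0)$ or $(h,R)=(m^{-1/2},R_0)$. For $\theta\in[0,2]$ and $\theta'=\min(\theta,1)$ set
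\[
X_\theta=\frac{M_\theta-\bar M+vv^\top+\theta'R}{\sqrt m}-h\diag(v_i^2)+\sqrt{1-\theta'^2}\;\frac{\zeta\mathbf 1_A^\top+\mathbf 1_A\zeta^\top}m .
\]
At $\theta=0$ this is the matrix of Lemma \ref{lem:X0}. At $\theta=2$ it is $Y+vv^\top/\sqrt m$ in the first case and $M/\sqrt m$ in the second.

Let $F$ be a smooth function of a symmetric matrix, bounded together with its derivatives. Write $\partial_SF$ for its derivative in direction $S$, and put $\nabla_{kj}F(X)=F(X+V_{kj})-F(X)$. For $\theta\le1$, $k\in B$ and $i\ge2$ define
\[
\cL_k=\sum_{j<k}p_{kj}\nabla_{kj},\qquad
\cL_{k,i}=\psi_i^\theta\frac{\partial\cL_k}{\partial\psi_i^\theta}=\mathbf 1\{k>i\}\Big(p_{ki}\nabla_{ki}-\frac{\psi_i^\theta}{1-\psi_i^\theta}\sum_{j<i}p_{kj}\nabla_{kj}\Big).
\]
A factor $\delta_k^l$ means that the expression is evaluated after $l$ slots of row $k$ have been deleted from $X_\theta$. Finally, put
\[
S_i^+=\sum_{k\in B,\,k>i}p_{ki}V_{ki},\qquad
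S_i^-=\begin{cases}\sum_{j<i}p_{ij}V_{ij},&i\in B,\\ m^{-1}\sum_{j\in A}V_{ij},&i\in A.\end{cases}
\]

\begin{lemma}\label{lem:deriv1}
For $0<\theta<1$ we have $\frac d{d\theta}\E F(X_\theta)=\E(\mathcal AF)(X_\theta)$, where
\begin{align}\label{eq:gen}
\mathcal A={}&\partial_{R/\sqrt m}-\theta m\sum_{i\in A}\partial_{S_i^-}^2-\theta m\sum_{k\in B}\cL_k^2\delta_k\notag\\
&+\theta\sum_{i\ge2}\varrho_i\bigg[m\Big(\sum_{k\in B}\cL_{k,i}(1-\theta^2\cL_k\delta_k)\Big)^2-\theta^2\sum_{k\in B}\cL_{k,i}^2\delta_k^2\bigg]
\end{align}
and $\varrho_i=\psi_i(1-\psi_i)\bar\psi_i/(\psi_i^\theta)^2=1+O_\prec(n^{-1/2}+i^{-1})$.
\end{lemma}
\begin{proof}
The first term comes from $R$, and the second from Gaussian integration by parts in $\zeta$. Given $\psi$, averaging over the edges applies the product of commuting operators
\[
\mathcal P=\prod_{k\in B}(1+\theta\cL_k)^me^{(1-\theta)m\cL_k}.
\]
Here $\delta_k$ lowers the exponent of $1+\theta\cL_k$ by one, so that $1-\delta_k=\theta\cL_k\delta_k$. Differentiating the explicit $\theta$ gives $m\sum_k\cL_k(\delta_k-1)\mathcal P$, which is the third term.

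For the dependence through $\psi^\theta$ we use Beta integration by parts,
\[
\E[(\psi_i-\bar\psi_i)f(\psi_i)]=D_i^{-1}\E[\psi_i(1-\psi_i)f'(\psi_i)].
\]
It produces $\theta\sum_iD_i^{-1}\psi_i(1-\psi_i)\,\partial^2\mathcal P/\partial(\psi_i^\theta)^2$. Each $\cL_k$ is affine in $\psi_i^\theta$, so
\[
(\psi_i^\theta)^2\frac{\partial^2\mathcal P}{\partial(\psi_i^\theta)^2}=\bigg[m^2\Big(\sum_k\cL_{k,i}(\theta\delta_k+1-\theta)\Big)^2-m\theta^2\sum_k\cL_{k,i}^2\delta_k^2\bigg]\mathcal P .
\]
Since $\theta\delta_k+1-\theta=1-\theta^2\cL_k\delta_k$, this gives the last term.
\end{proof}

Now let $\theta>1$. Suppose that $e'$ precedes $e$ in the same row and that $e$ has an old parent. Let $e''$ be the earliest ancestor of $e'$ in that row, possibly $e'$ itself. Let $U_1$ be the change in $X_\theta$ caused by giving $e$ and its descendants the color of $e''$. Let $U_2$ be the change caused by giving $e''$ and its descendants the color of $e$.

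\begin{lemma}\label{lem:deriv2}
For $1<\theta<2$ there are constants $0\le c_e\lesssim n^{-2}$ such that, summing over these pairs,
\[
\frac d{d\theta}\E F(X_\theta)=\frac12\,\E\sum_{e,e'}c_e\int_0^1\!\!\int_0^1\partial_{U_1}\partial_{U_2}F(X_\theta+sU_1+tU_2)\,ds\,dt .
\]
\end{lemma}
\begin{proof}
If $e$ is the $l$-th edge of row $k$, let $1/c_e=(D_{k-1}+l-1)\,\P(e\text{ has an old parent})$. Differentiating the product law of the choices gives
\[
-\E\sum_{e,e'}c_e\big[F(X_\theta+U_1)-F(X_\theta)\big].
\]
Condition on which edges of the row have old parents and on all choices except those of $e$ and $e''$. These two choices are then independent uniform old balls, so exchanging them preserves the law. The two sets of descendants are disjoint and are not altered by the exchange. It therefore turns $F(X_\theta+U_1)-F(X_\theta)$ into $F(X_\theta+U_2)-F(X_\theta+U_1+U_2)$. Average the two expressions.
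\end{proof}

\subsection{The comparison estimate}

We smooth the counting function using
\[
\chi(s)=\tfrac12+\tfrac1\pi\big(2\arctan s-\arctan(s/2)\big).
\]
This is the distribution function of the density $6/(\pi(1+s^2)(4+s^2))$, so its tails are $O(|s|^{-3})$. Set
\begin{equation}\label{eq:Phi}
\Phi(X)=\Tr\chi\Big(\frac{X-E}\eta\Big)=n+\frac1\pi\Im\Tr\big[2\log(X-E-\ii\eta)-\log(X-E-2\ii\eta)\big].
\end{equation}
In the rest of this section $G$ is the resolvent of $X_\theta$, and $x,x'$ are deterministic real unit vectors. Bounds are uniform in $\theta,x,x'$.

\begin{prop}\label{prop:compare}
Let $z=E+\ii\eta\in\mathcal D$ and $\theta\in(0,1)\cup(1,2)$. Fix $\varepsilon>0$ and $p\in\mathbb N$.
\begin{enumerate}
\item[(a)] Suppose that $G_{xx'}(z)\prec\Gamma$, where $1\le\Gamma\le n^{1/100}$. Then $F=(1+\Im G_{xx}(z))^p$ satisfies
\[
\Big|\frac d{d\theta}\E F(X_\theta)\Big|\le n^\varepsilon\,\Gamma^9\Psi\,\E F(X_\theta).
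\]
\item[(b)] Suppose that $G_{xx'}\prec1$ and $\Im G_{xx}\prec\Delta$ at both $E+\ii\eta$ and $E+2\ii\eta$, where $(n\eta)^{-1}\le\Delta\le1$. Let $f$ be smooth, and let $f$ and its first four derivatives be bounded by a fixed power of $n$ on $[-1,n+1]$. Then
\[
\Big|\frac d{d\theta}\E f(\Phi(X_\theta))\Big|\le n^\varepsilon\Delta\,\E\max_{1\le l\le4,\ |s|\le1}\big|f^{(l)}(\Phi(X_\theta)+s)\big|+n^{-1}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: resolvent bounds.} Call a real vector \emph{admissible} if it is a deterministic vector of bounded length plus a vector of length $O_\prec(n^{-1/2})$. The second summand may depend on $X_\theta$. We use only polynomially many such vectors. From $\eta|Gx|^2=\Im G_{xx}$ and $\|G\|\le1/\eta$ we get, for admissible $u,u'$,
\begin{equation}\label{eq:adm}
|Gu|\prec(\Gamma/\eta)^{1/2},\qquad G_{uu'}\prec\Gamma,\qquad\frac1i\sum_{j\le i}|G_{uj}|\prec\Gamma(i\eta)^{-1/2}.
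\end{equation}
Call a matrix \emph{nearby} if it differs from $X_\theta$ by a sum of $O_\prec(1)$ matrices $sV_{ij}$ with $|s|\le1$. By the resolvent expansion, its resolvent $G'$ satisfies
\begin{equation}\label{eq:near}
G'_{uu'}-G_{uu'}\prec\Gamma^2n^{-1/2},\qquad|G'u|\prec|Gu|+\max_j|Ge_j| .
\end{equation}
In (b) these bounds hold with $\Gamma=1$ at both spectral parameters.

For $\theta<1$ we also need
\begin{equation}\label{eq:vsmall}
n^{-1/2}G_{uv}\prec\Gamma\Psi .
\end{equation}
To prove it, write $X_\theta=vv^\top/\sqrt m+X'$. Given $\psi$, each coordinate of $(M_\theta-\bar M)v$ is, up to a constant, a sum of bounded contributions from independent slots and Poisson edges. By \eqref{eq:pconc} its mean is $O_\prec(\sqrt n)$ and its variance is $O_\prec(n)$. Bernstein's inequality gives $|X'v|\prec\sqrt n$. Now \eqref{eq:vsmall} follows from \eqref{eq:adm} and the identity $(|v|^2/\sqrt m-z)Gv=v-GX'v$.

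\emph{Step 2: the terms.} Call $V_{ij}$ an \emph{edge direction}. Call $\sum_jw_jV_{ij}$ a \emph{star} with center $i$ and vector $u=\sqrt n\,w$, provided that $u$ is admissible. Both kinds of direction are multiples of $e_iu^\top+ue_i^\top$, with $u=e_j$ for an edge. The multiplier is $O(n^{-1/2})$ for an edge and $O(n^{-1})$ for a star.

A \emph{term of type $(a,s)$} is a weighted sum of derivatives of $F$, taken at nearby matrices in $a$ edge directions and $s$ stars, subject to two conditions. The total absolute weight is $O_\prec(n^{a/2+s})$. The summands in which any given vertex is an endpoint or a center have total weight $O_\prec(n^{a/2+s-1})$. In such a term the weights compensate the multipliers, and what remains is an average in which no vertex has probability more than $O_\prec(1/n)$.

The sum in Lemma \ref{lem:deriv2} has type $(2,0)$. Indeed, it has $O(n^3)$ summands of weight $O(n^{-2})$. By Lemma \ref{lem:family}, $U_1$ and $U_2$ consist of $O_\prec(1)$ edge directions, whose endpoints are endpoints of edges in the families of $e$ and $e'$. A given vertex meets the families of only $O_\prec(n)$ edges, and each edge lies in at most $m$ pairs.

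In \eqref{eq:gen}, the direction $R/\sqrt m=\frac12\sum_{i,j}R_{ij}V_{ij}$ gives type $(0,1)$. The Gaussian term has type $(0,2)$, and the terms $\cL_{k,i}^2\delta_k^2$ have type $(2,0)$. The remaining terms have total weight $O_\prec(n^2)$, and we expand them using
\begin{equation}\label{eq:taylor}
\sum_jw_j\nabla_{ij}F(X)=\partial_{\sum_jw_jV_{ij}}F(X)+\sum_jw_j\int_0^1(1-t)\,\partial_{V_{ij}}^2F(X+tV_{ij})\,dt .
\end{equation}
The first-order part of $\cL_k$ is the star $S_k^-$. That of $\sum_k\cL_{k,i}$ is $S_i^+$ plus a combination of the stars $S_j^+$, $j<i$, with coefficients $O_\prec(1/i)$. All their vectors are admissible, by \eqref{eq:pconc}. So the products of two operators give types $(0,2)$, $(2,1)$ and $(4,0)$.

In a longer product, apply \eqref{eq:taylor} to one factor $\cL_k$. Write the differences in the two factors $\cL_{\cdot,i}$ as integrals of first derivatives. Regard a fourth factor as an average of differences of nearby evaluations. This gives types $(2,1)$ and $(4,0)$. In every case the condition on single vertices holds, because $p_{kj}\prec1/n$ and $\sum_i1/i\prec1$.

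\emph{Step 3: proof of (b).} Each derivative of $\Phi$ is a sum of imaginary parts of products of entries $G'_{uu'}$. By Step 1 and the hypothesis, $G'_{uu'}\prec1$ and $|\Im G'_{uu'}|\lesssim\eta|G'u||G'u'|\prec\Delta$. Apart from its multipliers, the derivative is therefore $O_\prec(\Delta)$. In particular $\Phi$ varies by $O_\prec(n^{-1/2})$ among nearby matrices. The chain rule and Step 2 prove (b).

\emph{Step 4: proof of (a).} Apart from its multipliers, a derivative of $F$ of order at most four is bounded by $CF(X_\theta)$ times a sum of products of at most eight entries $|G'_{uu'}|$. Each direction supplies two vectors, and every one of them occurs in every product. At least two of them occur in entries whose other argument is $x$. We must extract one factor $\Psi$.

If there is at most one star, then at most one of these vectors is not a coordinate vector. So the product contains $|G'_{xj}|$, where $j$ is an endpoint or a center. By \eqref{eq:adm} and \eqref{eq:near}, its average is $O_\prec(\Gamma^2\Psi)$, which is enough.

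It remains to treat type $(0,2)$. We may evaluate these terms at $X_\theta$, replace $\varrho_i$ by $1$, and add the missing term $\theta m\,\partial^2_{S_1^+}F$. The cost is $O_\prec(\Gamma^6n^{-1/2})F$. If the stars have centers $j,j'$ and vectors $u,u'$, the only product not covered by the preceding paragraph is $G_{xu}G_{jj'}G_{u'x}$. Suppose that one center is averaged over $j<i$. Then \eqref{eq:adm} bounds the average of $|G_{jj'}|$ by
\[
O_\prec\Big(\Gamma n^{-1}\sum_i(i\eta)^{-1/2}\Big)=O_\prec(\Gamma\Psi).
\]
The terms that are left add up to
\begin{equation}\label{eq:cancel}
\theta m\sum_{i=1}^n\big(\partial_{S_i^+}^2-\partial_{S_i^-}^2\big)F=\theta m\sum_{i=1}^n\partial_{S_i^++S_i^-}\,\partial_{S_i^+-S_i^-}F .
\end{equation}
By \eqref{eq:pconc}, the vector of the star $S_i^++S_i^-$ equals $\sqrt n\,v_iv/m$, up to an error of length $O_\prec(n^{-1/2})$. By \eqref{eq:vsmall} and \eqref{eq:adm}, each entry of $G$ with this vector as an argument is $O_\prec(\Gamma\Psi)$. Every product on the right of \eqref{eq:cancel} contains such an entry. This proves (a).
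\end{proof}

\subsection{Eigenvectors and the counting function}

\begin{prop}\label{prop:all}
Uniformly in $\theta\in[0,2]$, we have $G_{xx'}\prec1$ on $\mathcal D$. All unit eigenvectors $u$ of $X_\theta$ with eigenvalue in $[-C_0,C_0]$ satisfy $x^\top u\prec n^{-1/2}$. Furthermore,
\[
\sup_{E\in\R}\big|N(X_\theta,E)-n\mu_{c,h}((E,\infty))\big|\prec1 .
\]
\end{prop}
\begin{proof}
Let $\delta=\tau/20$. Suppose that $\Im G_{xx}\prec1$ for $\eta\ge\eta_0$, which is trivial when $\eta_0=1$. Since $\eta\Im G_{xx}$ is nondecreasing, $\Im G_{xx}\prec n^\delta$ for $\eta\ge n^{-\delta}\eta_0$. Integrating $|\partial_\eta G_{xx}|\le\Im G_{xx}/\eta$ and polarizing gives $G_{xx'}\prec n^\delta$ in the same range. On $\mathcal D$ we have $n^{9\delta}\Psi\le n^{-\delta}$. Proposition \ref{prop:compare}(a), Gronwall's inequality and Lemma \ref{lem:X0} now give $\E(1+\Im G_{xx})^p\prec1$ for every $p$. So $\Im G_{xx}\prec1$ on $\mathcal D\cap\{\eta\ge n^{-\delta}\eta_0\}$. A bounded number of such steps, followed by the same integration, proves the first claim.

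The second claim follows from $|x^\top u|^2\le\eta\Im G_{xx}(\lambda+\ii\eta)$, where $\lambda$ is the eigenvalue, because $\tau$ is arbitrary.

The first claim also shows that a subinterval of $[-C_0,C_0]$ of length $d\ge n^{-1+\tau}$ contains $O_\prec(nd)$ eigenvalues. Summing the tails of $\chi$ dyadically, we get for $|E|\le C_0-1$ and $n^{-1+\tau}\le\eta\le d\le1$
\begin{equation}\label{eq:smooth}
N(X_\theta,E+d)-O_\prec(n\eta^3/d^2)\le\Phi(X_\theta)\le N(X_\theta,E-d)+O_\prec(n\eta^3/d^2).
\end{equation}
Take $d=\eta=n^{-1+\tau}$. Then $\Phi$ and $N$ differ by $O_\prec(n^\tau)$. The same is true for $H$ and for the measure $n\mu_{c,h}$.

By \eqref{eq:Phi}, the difference of $\Phi(H)$ at two energies is given by integrals of $\Tr(H-z)^{-1}$. Take paths that go up to height $1$, across, and down again. By Proposition \ref{prop:local}, replacing the trace by $ns_h$ costs $O_\prec(1)$. So each interval $I\subset[-C_0+1,C_0-1]$ contains $n\mu_{c,h}(I)+O_\prec(n^\tau)$ eigenvalues of $H$. In particular only $O_\prec(n^\tau)$ eigenvalues lie outside the largest such interval. Since $X_0-H$ has rank at most three,
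\[
\Phi(X_0)-\nu\prec n^\tau,\qquad\text{where }\nu=n\mu_{c,h}((E,\infty)).
\]
Apply Proposition \ref{prop:compare}(b) with $\Delta=1$, $\varepsilon=\tau$ and $f(s)=(s-\nu)^{2p}$. Young's inequality gives $|\frac d{d\theta}\E f(\Phi)|\lesssim\E f(\Phi)+n^{2p\tau}$. Hence $\Phi(X_\theta)-\nu\prec n^\tau$ for every $\theta$. Recall that $\tau$ is arbitrary. Monotonicity in $E$ and the bounded density extend the estimate to all $E$ at once.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
Take $\theta=2$ and $C_0\ge C$ in Proposition \ref{prop:all}. The choice $(h,R)=(m^{-1/2},R_0)$ gives the claims for $M$. For $(h,R)=(0,0)$, the matrix $X_2-Y$ has rank one, so the two counting functions differ by at most one.
\end{proof}

\section{The second largest and smallest eigenvalues}

\subsection{The edge of the limiting measure}

Consider the equation for $\ell=\ell(t,E,h)$ and the function $\Theta$ given by
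\begin{equation}\label{eq:ell}
\ell=\av{\frac\phi{E+h\phi^2-\phi(\ell+t)}},\qquad\Theta(t,E,h)=\frac1t+\ell-E-h .
\end{equation}
Equation \eqref{eq:Et} says that $\ell=E-1/t$ is a solution when $h=0$.

\begin{lemma}\label{lem:edge}
The function $E(t)$ has a unique minimizer $\xi\in(0,1)$, and $b(1+\xi^2)=1$. Near $(\xi,E_c,0)$, equation \eqref{eq:ell} has an analytic solution through $\ell=E_c-1/\xi$. At that point $\Theta=\Theta_t=0$, $\Theta_E<0$, and
\begin{equation}\label{eq:consts}
\Theta_h=a_c\Theta_E,\qquad(\Theta_{tt}/2)^{1/3}=\gamma_c|\Theta_E| .
\end{equation}
If $\Im z>0$ and $\delta=|z\mp E_c|+|h|$ is small, then
\begin{equation}\label{eq:sqrt}
g_A=\mp\xi+O(\sqrt\delta),\qquad g=\mp y+O(\sqrt\delta)\quad\text{on }(c,1].
\end{equation}
Finally, $\pm E_c$ belong to the support of $\mu_c$.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:Et} decreases in $E>0$, so $E(t)$ is well defined and analytic. It tends to infinity as $t\to0$. It does so as $t\to1$ as well, because $\av{1/(1-\phi)}=\infty$.

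Let $\xi$ be any critical point, and define $E_c,y,b$ from it. Differentiating \eqref{eq:Et} gives $\xi^{-2}=b(\xi^{-2}+1)$. In particular $b<1$, so the implicit function theorem applies to \eqref{eq:ell}. It gives $\Theta_t=-\xi^{-2}+b/(1-b)=0$ and
\[
\frac{\Theta_{tt}}2=\frac1{\xi^3}+\frac{\av{\phi^3y^3}}{(1-b)^3},\qquad
\Theta_E=-1-\frac{\av{\phi y^2}}{1-b},\qquad\Theta_h=-1-\frac{\av{\phi^3y^2}}{1-b}.
\]
As $1-b=b\xi^2$, this proves \eqref{eq:consts}. It also shows that $E''(\xi)=-\Theta_{tt}/\Theta_E>0$. Every critical point is thus a strict local minimum, and so there is only one.

Solve $\Theta=0$ for $E=E(t,h)$. For small $h$ this real analytic function of $t$ has a nondegenerate minimum near $\xi$. So for $z$ near $E_c$ with $\Im z>0$, the equation $z=E(t,h)$ has a solution $t=\xi+O(\sqrt\delta)$ with $\Im t<0$. Since $\ell_t>0>\ell_E$ at the base point, also $\Im\ell(t,z,h)<0$. Then
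\[
g_A=-t,\qquad g=-\frac1{z+h\phi^2-\phi(\ell+t)}
\]
solve \eqref{eq:qve} and have positive imaginary parts. Uniqueness gives \eqref{eq:sqrt} at $E_c$. If $h=0$ and $z$ approaches a real point just below $E_c$, the limit of $t$ is not real. So $\mu_c$ has positive density there. The claims at $-E_c$ follow from the symmetry $(z,h,g)\mapsto(-\bar z,-h,-\bar g)$ of \eqref{eq:qve}.
\end{proof}

\subsection{Tracy--Widom law for the Poisson matrix}

We quote two results.

\begin{prop}[Erd\H{o}s, Kr\"uger and Schr\"oder {\cite[Theorem 2.1, Corollary 2.3]{EKS}}]\label{prop:EKS}
Let $W$ be real symmetric of size $\asymp n$, with zero diagonal and independent centered entries above it. Assume that $\E|\sqrt nW_{kj}|^q\le C_q$ for all $q$. Let $(d_k)$ and $(T_k)$ be deterministic, real and bounded. Let $y_k(z)$, with $\Im y_k<0$ for $\Im z>0$, solve
\[
1/y_k=z-d_k-(Sy)_k,\qquad S_{kj}=\E W_{kj}^2 .
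\]
Let $\mathcal S$ be the support of the measure whose Stieltjes transform is the average of the $-y_k$. Then w.o.p.\ the spectrum of $W+\diag(d_k)$ lies within $o(1)$ of $\mathcal S$. For bounded real $E$ at distance $\gtrsim1$ from $\mathcal S$,
\[
\Tr\big[\diag(T_k)(E-W-\diag(d_k))^{-1}\big]-\sum_kT_ky_k(E)\prec1 .
\]
\end{prop}

\begin{prop}[Lee and Schnelli {\cite[Corollary 2.7, Remark 2.8]{LS}}; Knowles and Yin {\cite[Corollary 3.19]{KY}}]\label{prop:cov}
Let $Z$ be a real $N_1\times N_2$ matrix, with $N_1/N_2$ converging in $(0,\infty)$. Let its entries be independent and centered, with variance $1/N_2$ and $\E|\sqrt{N_2}Z_{kj}|^q\le C_q$ for all $q$. Let $\Sigma$ be deterministic and symmetric, with spectrum in a fixed compact subset of $(0,\infty)$. Let $t_*$ minimize
\[
\Xi(t)=t^{-1}+N_2^{-1}\Tr(\Sigma^{-1}-t)^{-1}\qquad\text{on }(0,1/\|\Sigma\|).
\]
If $\limsup t_*\|\Sigma\|<1$, then $N_2^{2/3}(\Xi''(t_*)/2)^{-1/3}\big(\lambda_1(Z^\top\Sigma Z)-\Xi(t_*)\big)$ converges in law to $\mathrm{TW}_1$.
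\end{prop}

\begin{prop}\label{prop:TWH}
For $|h|\le m^{-1/2}$, both $m^{2/3}(\lambda_1(H)-E_c+a_ch)/\gamma_c$ and $m^{2/3}(-\lambda_n(H)-E_c-a_ch)/\gamma_c$ converge in law to $\mathrm{TW}_1$.
\end{prop}
\begin{proof}
Fix $s\in\R$ and put $E=E_c-a_ch+s\gamma_cm^{-2/3}$. In blocks indexed by $A$ and $B$,
\[
E-H=\begin{pmatrix}E+h&-Z^\top T^{1/2}\\-T^{1/2}Z&\Lambda-W\end{pmatrix},\qquad\Lambda=\diag(E+hv_k^2).
\]
Here $T$ is diagonal, with $T_k=(m+1)\bar M_{k1}/m=v_k+O(1/n)$. The entries of $Z$ have variance $1/(m+1)$, and $Z$ is independent of $W$. If $\Lambda-W>0$, then Schur complementation gives
\begin{equation}\label{eq:schur}
\lambda_1(H)<E\iff\lambda_1(Z^\top\Sigma Z)<E+h,\qquad\Sigma=T^{1/2}(\Lambda-W)^{-1}T^{1/2}.
\end{equation}
We will condition on $W$ and apply Proposition \ref{prop:cov}.

Fix a small $\varepsilon>0$, let $|t-\xi|\le\varepsilon^2$, and take $d_k=tT_k-hv_k^2>0$ in Proposition \ref{prop:EKS}. We first locate $\mathcal S$. Put $\kappa=E_c-1/\xi+\xi$ and $\tilde y_k=1/(E_c-v_k(\kappa+\varepsilon))$. By \eqref{eq:mean} and \eqref{eq:ell},
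\[
1/\tilde y_k+d_k+(S\tilde y)_k=E_c-v_k\big((1-b)\varepsilon+O(\varepsilon^2)\big)+o(1)\le E'
\]
for a constant $E'<E_c$. Start from zero and iterate $y_k\mapsto(1+d_ky_k+y_k(Sy)_k)/z$. The iterates increase, coefficient by coefficient in $1/z$, to the moment series of $y_k(z)$. At $z=E'$ they stay below $\tilde y_k$. Hence $\mathcal S\subset[-E',E']$ and $0<y_k(E)\le\tilde y_k$.

It follows that $\ell_n=m^{-1}\sum_kv_ky_k(E)$ satisfies $\ell_n+t\le\kappa+\varepsilon$, and that it solves the equation for $\ell$ in \eqref{eq:ell} up to $O(1/n)$. In this range the right side of that equation has $\ell$-derivative in $[0,b+O(\varepsilon)]$, and $b<1$. So $\ell_n=\ell(t,E,h)+O(1/n)$.

By Proposition \ref{prop:EKS}, w.o.p.\ $\|W\|\lesssim1$ and $\Lambda-W-(\xi+\varepsilon^2)T\gtrsim1$. Using a grid in $t$, the same proposition gives
\[
\Xi(t)=\frac1t+\frac{\Tr T(\Lambda-tT-W)^{-1}}{m+1}=E+h+\Theta(t,E,h)+O_\prec(1/n)
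\]
uniformly for $|t-\xi|\le\varepsilon^2$. The function $\Xi$ is convex, and its third derivative is bounded on this interval. Therefore $t_*\to\xi$, $\Xi''(t_*)\to\Theta_{tt}$ and $\|\Sigma\|\le1/(\xi+\varepsilon^2)$. By \eqref{eq:consts},
\[
E+h-\Xi(t_*)=|\Theta_E|(E-E_c+a_ch)+O_\prec(1/n)=s(\Theta_{tt}/2)^{1/3}m^{-2/3}+O_\prec(1/n).
\]
Proposition \ref{prop:cov} applies along every sequence of realizations of $W$ that satisfy these estimates. So the probability of the event in \eqref{eq:schur} tends to $\mathrm{TW}_1((-\infty,s])$.

We used only the independence, variances and moment bounds of the centered entries. The argument therefore applies to $-H$, with $-h$ in place of $h$.
\end{proof}

\subsection{Transfer to the multigraph}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Take $(h,R)=(m^{-1/2},R_0)$, $\eta=n^{-9/10}$ and $d=n^{-7/10}$. Let $E=\pm E_c+O(n^{-1/2})$. By \eqref{eq:sqrt}, $\Im s_h\lesssim n^{-1/4}$ within distance $O(n^{-1/2})$ of $E$.

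\emph{From $H$ to $X_0$.} By Proposition \ref{prop:local} at height $d$, the interval $[E-2d,E+2d]$ contains $O_\prec(n^{1/20})$ eigenvalues of $H$. So w.o.p.\ each of $[E-d,E]$ and $[E,E+d]$ contains a point $E'$ at distance at least $n^{-4/5}$ from the spectrum of $H$. At such a point, the spectral decomposition of $H$ gives
\[
\|Q(E')-Q(E'+\ii\eta)\|\lesssim\eta n^{4/5}\|\Im Q(E'+\ii n^{-4/5})\|\prec n^{-1/10}.
\]
Thus $Q(E')$ is within $o(1)$ of the matrix in \eqref{eq:Q} with $g_A=\mp\xi$ and $g=\mp y$. Its lower right block has determinant $\xi^2-1<0$, and its Schur complement $\omega$ has sign $\mp$. So $Q(E')$ has two negative eigenvalues at the right edge and one at the left edge.

Count the positive eigenvalues of
\[
\begin{pmatrix}H-E'&U\\U^\top&-J^{-1}\end{pmatrix}
\]
using each of its two Schur complements. This gives
\[
1+N(X_0,E')=N(H,E')+\#\{\text{negative eigenvalues of }Q(E')\}.
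\]
Put $\iota=1$ at the right edge and $\iota=0$ at the left edge. Then w.o.p.
\begin{equation}\label{eq:stick}
N(H,E+d)+\iota\le N(X_0,E)\le N(H,E-d)+\iota .
\end{equation}

\emph{From $X_0$ to $X_2$.} The eigenvector and counting estimates of Proposition \ref{prop:all} give, at heights $\eta$ and $2\eta$ and for all $\theta$,
\[
\Im G_{xx}\prec n^{-1}\Im\Tr G+\eta\prec\Im s_h+(n\eta)^{-1}\lesssim n^{-1/10}.
\]
Let $j=1$ at the right edge and $j=n-1$ at the left edge. Choose a smooth $f:\R\to[0,1]$, with uniformly bounded derivatives, that equals $1$ below $j+1/3$ and $0$ above $j+2/3$. Proposition \ref{prop:compare}(b) shows that
\[
\E f(\Phi(X_2))-\E f(\Phi(X_0))\to0 .
\]
The error in \eqref{eq:smooth} is $O_\prec(n^{-3/10})$. Hence, for $\theta=0$ and $\theta=2$,
\[
\P(\lambda_{j+1}(X_\theta)\le E-d)-o(1)\le\E f(\Phi(X_\theta))\le\P(\lambda_{j+1}(X_\theta)\le E+d)+o(1).
\]
Since $d=o(n^{-2/3})$ and $\mathrm{TW}_1$ is continuous, \eqref{eq:stick} and Proposition \ref{prop:TWH} give both limit laws for $X_2=M/\sqrt m$.

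The empirical distribution of $M/\sqrt m$ converges to $\mu_c$ \cite[Theorem 1.1, Lemma 4.2]{MR}. The two limit laws therefore show that $\mu_c$ is supported in $[-E_c,E_c]$. Both endpoints belong to the support, by Lemma \ref{lem:edge}.
\end{proof}

\section{AI statement}
This paper was written by an AI system. The proofs have not been formally verified.

\end{document}
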